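# Deep Networks Can Be Trained Privately at the Convex Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Private minimization of a convex loss with $p$ parameters and $n$ examples has excess risk of order $\sqrt p/(n\varepsilon)$. For non-convex losses the worst case is $p/(n\varepsilon)$, which is vacuous once a model has more parameters than examples. We show that smooth deep networks do not pay this price. We determine, up to logarithms, the minimax excess risk of private non-convex minimization when smoothness is measured in any regular norm. It is the convex rate plus a metric entropy term. Networks are smooth in the spectral norm, where the entropy term is governed by the width. Consequently, all layers of a norm-bounded smooth network of fixed depth and uniform hidden width can be trained to within $\tilde O(\sqrt p/(n\varepsilon))$ of the *global* minimum, on every dataset, and this is optimal. We also obtain improved rates for ReLU networks and the optimal cost of removing the input dimension by random projection. The algorithms are not computationally efficient.

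## 1 Introduction

Deep models are often trained on sensitive records, and differential privacy (DP) [1] is the standard protection. Its cost grows with the dimension, so much effort has gone into private optimizers for large models. Jiang et al. [2], for example, combine decaying noise with random projection and study how dimension, privacy and utility constrain one another. The best possible tradeoff is known for convex models. For deep networks it has been unknown.

**Related Works.** For convex Lipschitz losses, the optimal excess empirical risk is $\tilde\Theta(\sqrt p/(n\varepsilon))$ [3]. Without convexity, the exponential mechanism [4] gives $\tilde O(p/(n\varepsilon))$, which is optimal for general Lipschitz losses [5]. Most non-convex analyses bound the gradient norm instead [2, 6, 7].

Excess risk bounds for networks have used well-specified data or the neural tangent kernel regime [8]. The closest result without such assumptions is that of Bassily, Mohri and Suresh [9]. They obtain margin bounds by compressing the layers and applying the exponential mechanism once. For width $m$, a single net of this kind leads to excess risk about $(m/(n\varepsilon))^{1/3}$. This leaves the following question:

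> *Is privacy more expensive for a deep network than for a convex model with the same number of parameters?*

**Contributions.** For smooth networks it is not.

1. We give a private optimizer that localizes the solution scale by scale. At each scale, Gaussian noise hides the linear part of an example's loss, and the exponential mechanism hides the remainder.
2. We prove matching upper and lower bounds for every regular norm and every degree of smoothness from Lipschitz to gradient-Lipschitz (Theorems 1–3).
3. We deduce the optimal rate $\sqrt p/(n\varepsilon)$ for smooth deep networks with arbitrary input dimension. No realizability, linearization or landscape assumption is used (Theorem 4 and Corollary 2).

**Table 1.** Excess empirical risk, without logarithms. Networks have width $m$, and their depth and norm bounds are fixed.

| Method | Model | Rate |
|---|---|---|
| Noisy SGD [3] | Convex | $\sqrt p/(n\varepsilon)$ |
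| Exponential mechanism [4] | Any Lipschitz loss | $p/(n\varepsilon)$ |
| One coarse net, in the style of [9] | Network | $(m/(n\varepsilon))^{1/3}$ |
| **This work** | Smooth network | $\sqrt p/(n\varepsilon)$, optimal |
| **This work, with projection** | Smooth network | $m/(n\varepsilon)+(\sqrt m/(n\varepsilon))^{2/3}$ |
| **This work** | ReLU network, input dimension $\le m$ | $\min\{\sqrt{m/(n\varepsilon)},\ p^{3/4}/(n\varepsilon)\}$ |

## 2 Problem Formulation and Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^p$, and let $\mathcal K\subseteq B$ be compact. Given $\mathcal D=(s_1,\dots,s_n)$, we minimize
$$F(\theta)=\frac1n\sum_{s\in\mathcal D}f(\theta,s),\qquad \theta\in\mathcal K .$$
The *excess risk* of an output $\hat\theta$ is $\mathbb E F(\hat\theta)-\min_{\mathcal K}F$. Other radii follow by rescaling. Throughout, $0<\varepsilon\le1$ and $0<\delta<1/2$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(np/\delta)$.

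**Definition 1** ([1]). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$ and all datasets differing in one example.

Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add.

Fix a norm $\|\cdot\|\le\|\cdot\|_2$ and an exponent $\nu\in[0,1]$.

**Assumption 1.** There are $G,L>0$ with the following property. For every $s$ and $\theta_0\in B$, there is a vector $v_s(\theta_0)$ with $\|v_s(\theta_0)\|_2\le G$ such that
$$|f(\theta,s)-f(\theta_0,s)-\langle v_s(\theta_0),\theta-\theta_0\rangle|\le L\|\theta-\theta_0\|^{1+\nu}\qquad(\theta\in B).$$

The case $\nu=1$ covers losses that are smooth in $\|\cdot\|$. The case $\nu=0$ covers losses that are only Lipschitz in $\|\cdot\|$, by taking $v_s=0$.

Let $\mathcal N(\rho)$ be a largest subset of $B$ whose points are more than $\rho$ apart in $\|\cdot\|$. By maximality, it is a $\rho$-net. Put
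$$H(\rho)=1+\ln|\mathcal N(\rho)|,\qquad \Phi=\sup_{0<\rho\le1}\rho^{1+\nu}\min\Big\{1,\frac{H(\rho)}{n\varepsilon}\Big\},\qquad \mathcal E=\sup_{0<\rho\le1}\rho^2H(\rho).$$
Note that $\Phi\ge1/n$, and that $\Phi\le\mathcal E/(n\varepsilon)$ when $\nu=1$.

Let $\xi$ denote a standard Gaussian vector or matrix. The Gaussian width of a set $S$ is $w(S)=\mathbb E\sup_{h\in S}\langle\xi,h\rangle$. We use the following standard facts [10, 11].

**Lemma 1.**

- **(a)** (Dual Sudakov inequality.) $\mathcal E\le C(1+(\mathbb E\|\xi\|)^2)$.
- **(b)** If $\|h\|_2\le R$ on $S$, then $\sup_{h\in S}\langle\xi,h\rangle\le w(S)+R\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$.
- **(c)** A Euclidean $\lambda$-Lipschitz map increases Gaussian width by a factor of at most $\lambda$.
- **(d)** An $m\times d$ Gaussian matrix has $\mathbb E\|\xi\|_{\rm op}\le\sqrt m+\sqrt d$.
- **(e)** Any subset of the unit ball of a $q$-dimensional normed space contains a $\rho$-net of size at most $(1+2/\rho)^q$.

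**Definition 2.** The norm is *$\kappa$-regular*, where $\kappa\ge2$, if there is a norm $\|\cdot\|'$ such that $\|v\|'\le\|v\|\le e\|v\|'$ and the gradient of $(\|v\|')^2$ is $\kappa$-Lipschitz from $\|\cdot\|'$ to its dual.

The Euclidean norm is $2$-regular. The spectral norm of $m\times m$ matrices is $O(\log 2m)$-regular, by comparison with a Schatten norm [12]. Only the lower bound uses regularity.

## 3 Algorithm and Main Results

### 3.1 Algorithmic Frameworks

The basic step receives a finite set $\mathcal C$, a finite labelled family $\mathcal A$ of nonempty *cells* with union $\mathcal C$, and a map $\psi$ from $\mathcal C$ to a Euclidean space. Its privacy budget is $(\varepsilon_0,\delta_0)$.

> **Select**$(\mathcal A,\psi,R,\omega,\eta)$
>
> 1. Set $\sigma=\frac8{\varepsilon_0}\big(\omega+R+R\sqrt{2\ln(1/\delta_0)}\big)$ and $b=8\eta/\varepsilon_0$.
> 2. Draw $Z\sim N(0,\sigma^2I)$. Give each cell the score $q_A=\min_{\theta\in A}\,[\,nF(\theta)+\langle Z,\psi(\theta)\rangle\,]$.
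> 3. Return a cell $A$, with its label, with probability proportional to $e^{-q_A/b}$. Do not release $Z$.

> **Algorithm 1 (Chained perturbation)**
>
> 1. Let $\rho_j=2^{-j}$. Let $J$ be the largest integer in $[0,\lceil\log_2n\rceil]$ such that $H(\rho_j)\le n\varepsilon$ for all $1\le j\le J$. Set $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)/(J+1)$.
> 2. Let $\mathcal C\subseteq\mathcal K$ be a finite Euclidean $1/n$-net of $\mathcal K$, and let $\theta_0=0$.
> 3. For $j=1,\dots,J$:
>    - Form the nonempty cells $\{\theta\in\mathcal C:\|\theta-a\|\le\rho_j\}$, labelled by $a\in\mathcal N(\rho_j)$.
>    - Run Select with $\psi(\theta)=\theta$, $R=G$, $\omega=0$ and $\eta=L\rho_{j-1}^{1+\nu}$.
>    - Replace $\mathcal C$ by the returned cell and $\theta_0$ by its label.
> 4. Draw a fresh $Z\sim N(0,\sigma^2I)$, with $\sigma$ computed from $R=G$ and $\omega=0$. Return a minimizer over $\mathcal C$ of $\langle Z+\sum_{s\in\mathcal D}v_s(\theta_0),\theta\rangle$.

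On a cell of radius $\rho$, each example's loss is an affine function plus a remainder of size $L\rho^{1+\nu}$. The exponential mechanism has to hide only this remainder. A step therefore costs about $L\rho^{1+\nu}H(\rho/2)$, in addition to the usual Gaussian cost $G\sqrt p$.

For $m\times m$ matrices in the spectral norm, $H(\rho)=O(m/\rho^2)$. When $\nu=1$, the powers of $\rho$ cancel, and every scale costs $O(m)=O(\sqrt p)$.

### 3.2 Main Results

All proofs are in the appendix.

**Theorem 1 (Privacy).** Under Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-DP.

**Theorem 2 (Utility).** Under Assumption 1, on every dataset, Algorithm 1 has excess risk at most
$$C\log^2(2n)\left(\frac{G\sqrt{p\log(2n/\delta)}}{n\varepsilon}+L\Phi\right).$$

**Theorem 3 (Lower bound).** Let the norm be $\kappa$-regular and let $\mathcal K=B$. Suppose $L\le G$, $p\ge C$, $n\varepsilon\ge\sqrt p$ and $\delta\le c/n$. There is a loss satisfying Assumption 1 for which every $(\varepsilon,\delta)$-DP algorithm with output in $B$ has, on some dataset, excess risk at least
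$$c\left(\frac{G\sqrt p}{n\varepsilon}+\frac{L\Phi}{\kappa}\right).$$

Thus $L\Phi$ is the price of non-convexity, up to $\kappa$ and logarithms. For the Euclidean norm, $\Phi\asymp\min\{1,p/(n\varepsilon)\}$. Ordinary smoothness therefore does not help, as anticipated in [7]. The gain comes from smoothness in a weaker norm.

If a network's input dimension $d$ far exceeds its width, the spectral entropy of its first layer is too large. The next result handles this case. Write $\theta=(V,u)\in\mathbb R^{m\times d}\times\mathbb R^q$, so that $p=md+q$. The norm $\|\cdot\|$, the nets $\mathcal N(\rho)$ and the number $\mathcal E$ now refer to $u$ alone. Put
$$W=m+\mathcal E,\qquad |(t,u)|=\max\{\|t\|_2,\|u\|\}\quad(t\in\mathbb R^m).$$

**Assumption 2.** The loss has the form $f(\theta,s)=\phi_s(Vx_s,u)$ with $\|x_s\|_2\le1$. On $\{\|t\|_2\le8,\ \|u\|_2\le1\}$, each $\phi_s$ is differentiable and satisfies
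$$\|\nabla\phi_s\|_2\le G,\qquad |\langle\nabla\phi_s(a)-\nabla\phi_s(a'),v\rangle|\le L\,|a-a'|\,|v|\quad\text{for all }v.$$

**Theorem 4 (High-dimensional inputs).** Let Assumption 2 hold, and let $\mathcal K\subseteq\{\|V\|_F\le1,\ \|u\|_2\le1\}$ be compact. Algorithm 2 (Appendix A.2) is $(\varepsilon,\delta)$-DP and has excess risk
$$\tilde O\left(\frac{(G+L)\sqrt p+L\,(W+\sqrt{dW})}{n\varepsilon}\right).$$

Random projection then removes $d$ altogether. Let $\Pi\in\mathbb R^{d'\times d}$ have independent $N(0,1/d')$ entries, and let $\operatorname{clip}$ denote Euclidean projection onto the ball of radius $2$.

**Corollary 1 (Random projection).** In the setting of Theorem 4, let $d'=\lceil(n\varepsilon/\sqrt W)^{2/3}\rceil$. There is an $(\varepsilon,\delta)$-DP algorithm that returns a model in which $Vx$ is replaced by $V'\operatorname{clip}(\Pi x)$. Its expected risk exceeds $\min_{\mathcal K}F$ by at most
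$$(G+L)\cdot\tilde O\left(\frac{\sqrt q+W}{n\varepsilon}+\Big(\frac{\sqrt W}{n\varepsilon}\Big)^{2/3}\right).$$
Conversely, suppose $G=2$, $L=1$, $m\ge C$, $n\varepsilon\ge\sqrt m$, $\delta\le c/n$ and $d\ge C(n\varepsilon/\sqrt m)^{2/3}$. Then excess risk $c(\sqrt m/(n\varepsilon))^{2/3}$ relative to $\{\|V\|_F\le 1\}$ is unavoidable in the worst case, even if $Vx$ may be replaced by an arbitrary function of $x$.

## 4 Application to Deep Networks

Consider a network of depth $h\ge3$:
$$t_1=(W_1+U_1)x_s,\qquad t_l=(W_l+U_l)\,\varsigma(t_{l-1})\quad(2\le l\le h),\qquad f(\theta,s)=\ell_s(t_h).$$
The input $x_s\in\mathbb R^d$ has norm at most $1$. The hidden layers have width $m$, and the output has dimension at most $m$.

The matrices $W_l$ are public, for example an initialization or a pretrained model, and satisfy $\|W_l\|_{\rm op}\le M$. We train $\theta=(U_1,\dots,U_h)$ subject to $\|\theta\|_2\le D$.

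The activation $\varsigma$ acts coordinatewise, is $M$-Lipschitz and vanishes at $0$. Each $\ell_s$ is $M$-Lipschitz. Call the network *smooth* if, in addition, $\varsigma$ and $\ell_s$ are $C^2$ with second derivatives of operator norm at most $M$. Examples are tanh and GELU networks with the cross-entropy loss.

**Corollary 2.** The following hold under $(\varepsilon,\delta)$-DP, with constants depending only on $h$, $M$ and $D$.

- **(a)** Smooth networks admit excess risk $\tilde O(\sqrt p/(n\varepsilon))$ for every $d$.
- **(b)** With a projected input to the trainable first layer, they admit excess risk $\tilde O\big(m/(n\varepsilon)+(\sqrt m/(n\varepsilon))^{2/3}\big)$.
- **(c)** If $d\le m$, then all the networks above, including ReLU networks, admit excess risk $\tilde O\big(\min\{\sqrt{m/(n\varepsilon)},\ p^{3/4}/(n\varepsilon)\}\big)$.
- **(d)** Part (a) is optimal. Take the tanh network with $W_l=I_m$, $D=1$ and losses $\ell_s(t)=-\langle y_s,t\rangle$, where $\|y_s\|_2\le1$. If $m\ge C_h$, $n\varepsilon\ge m^{3/2}$ and $\delta\le c_h/n$, then every algorithm with output in the parameter ball has worst-case excess risk $\Omega(\sqrt p/(n\varepsilon))$.

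For this network, no noise schedule, clipping rule or projection improves on (a) by more than logarithms while staying in the parameter ball. The bound (c) is optimal among losses that are Lipschitz in the spectral norm (Appendix A.7).

**Limitation.** The algorithms search exponentially large nets. They identify the statistical cost of privacy, and we report no experiments. The constants $G$ and $L$ of a network can grow exponentially with depth. We do not know whether (c) is tight for ReLU networks themselves. The optimal gradient-norm rate for general smooth losses [6, 7] is not settled here.

## 5 Conclusions and Broader Impacts

The cost of private non-convex minimization is the convex cost plus an entropy term. For smooth deep networks, the second term is no larger in order than the first, so about $\sqrt p/\varepsilon$ examples suffice for nontrivial global accuracy. This gives a benchmark for practical optimizers: any larger loss they incur on such networks is not forced by privacy alone.

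## A Appendix

### A.1 Additional Related Works

Objective perturbation is due to [13]. The idea of shifting the noise by an amount that depends on the minimizer, used in Lemma 2, comes from Neel et al. [14]. Random quadratic perturbations appear in [15].

Localization is a standard device in private convex optimization [3, 16]. Our sequence of nets is Dudley's chaining [10], and multiscale Gibbs sampling for networks appears in [17]. The smoothness of networks in layerwise operator norms is known [18], and private gradient methods have been studied in this geometry [19].

For convex smooth generalized linear models, random projection and the exponent $2/3$ appear in [20]. Our lower bounds adapt fingerprinting [21] and the reduction from private selection [5, 22].

### A.2 Additional Algorithms

Algorithm 2 maintains a finite set $\mathcal C$, centers $V_0,u_0$ in the Euclidean unit balls, an orthogonal projector $P$ on $\mathbb R^m$, and radii $\tau\le\rho$. Every $(V,u)\in\mathcal C$ satisfies
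$$\|V-V_0\|_{\rm op}\le\rho,\qquad\|(I-P)(V-V_0)\|_{\rm op}\le\tau,\qquad\|u-u_0\|\le\tau.\tag{1}$$

Put $J=\lceil\frac12\log_2p\rceil$ and $i_*=\max\{1,\lceil\frac12\log_2(d/W)\rceil\}$. The privacy budget is divided equally among $J(i_*+1)+1$ calls to Select. Each call uses the current $P,\rho,\tau$, with
$$\psi(\theta)=(\theta,\,V^\top PV),\qquad R=2(G+L),\qquad\omega=28Li_*,\qquad\eta=2L\rho\tau.\tag{2}$$

For dyadic $\tau\le1$, let $r=\min\{m,16/\tau^2\}$. Take a spectral $\tau/2$-net of the spectral unit ball of $\mathbb R^{m\times r}$, as in Lemma 1(e). Let $\mathcal P(\tau)$ consist of the projectors onto the ranges of its elements. Then
$$\ln|\mathcal P(\tau)|\le16m\tau^{-2}\ln(5/\tau).$$
Let $\mathcal V(\rho)$ be a smallest spectral $\rho$-net of the Frobenius unit ball of $\mathbb R^{m\times d}$, contained in that ball. Lemma 1(a,d) gives $\ln|\mathcal V(\rho)|\le C(m+d)/\rho^2$.

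> **Algorithm 2.** Start with a Euclidean $1/n$-net $\mathcal C\subseteq\mathcal K$ of size at most $(4n)^p$. Set $V_0=0$, $u_0=0$, $P=0$ and $\rho=\tau=1$. Each selection discards empty cells and replaces $\mathcal C$ by the returned cell.
>
> 1. Repeat $J$ times:
>    - **(i)** Repeat $i_*$ times. Select a label $(P',u')\in\mathcal P(\tau/2)\times\mathcal N(\tau/2)$, whose cell is
>      $$\{(V,u)\in\mathcal C:\|(I-P')(V-V_0)\|_{\rm op}\le\tau/2,\ \|u-u'\|\le\tau/2\}.$$
>      Set $(P,u_0,\tau)\leftarrow(P',u',\tau/2)$.
>    - **(ii)** Select a label $V'\in\mathcal V(\rho/2)$, whose cell is $\{(V,u)\in\mathcal C:\|V-V'\|_{\rm op}\le\rho/2\}$. Set $(V_0,P,\rho,\tau)\leftarrow(V',0,\rho/2,\rho/2)$.
> 2. Select among the singletons of $\mathcal C$ and return the chosen point.

The updates preserve (1); in step (ii) this uses $i_*\ge1$.

The cells in step (i) cover $\mathcal C$. To see this, let $Y=V-V_0$, so that $\|Y\|_F\le2$ and $\|Y\|_{\rm op}\le1$. For a target radius $\tau$, let $Q$ hold the top $r$ left singular vectors of $Y$. Then $\|(I-QQ^\top)Y\|_{\rm op}\le\tau/2$. If $\tilde Q$ is a net point within $\tau/2$ of $Q$, then $\|Y-\tilde QQ^\top Y\|_{\rm op}\le\tau$. Hence the projector $P'$ onto the range of $\tilde Q$ satisfies $\|(I-P')Y\|_{\rm op}\le\tau$.

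### A.3 Proof for privacy guarantee

**Lemma 2.** Suppose that for every $s$ there is a function $g_s$ on $\mathcal C$ with $|f(\cdot,s)-g_s|\le\eta$. Suppose also that, for both signs, there are vectors $h^\pm_{s,\theta}$ with
$$\pm\big(g_s(\theta')-g_s(\theta)\big)\ge\langle h^\pm_{s,\theta},\psi(\theta')-\psi(\theta)\rangle\qquad(\theta,\theta'\in\mathcal C),\tag{3}$$
$$\|h^\pm_{s,\theta}\|_2\le R,\qquad w(\{h^\pm_{s,\theta}:\theta\in\mathcal C\})\le\omega.$$
Then Select is $(\varepsilon_0,\delta_0)$-DP.

*Proof.* Replacing $s$ by $s'$ changes the objective $nF$ to $nF+g+e$, where $g=g_{s'}-g_s$ and $|e|\le2\eta$. The vectors $h_\theta=h^+_{s',\theta}+h^-_{s,\theta}$ satisfy (3) for $g$ with the plus sign. They have norm at most $2R$ and form a set of width at most $2\omega$. We add $g$ and $e$ in turn.

*Adding $g$.* Step 3 of Select is equivalent to minimizing $q_A-b\gamma_A$, where the $\gamma_A$ are independent standard Gumbel variables. Condition on them. The output is then the first component of the pair $i=(A,\theta)$, with $\theta\in A$, that minimizes
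$$nF(\theta)-b\gamma_A+\langle Z,\psi(\theta)\rangle.$$
Break ties in a fixed order. Let $\Omega_i$ be the set of $Z$ for which $i$ wins, and let $\Omega_i'$ be the corresponding set after $g$ is added.

By (3), adding $g$ and replacing $Z$ by $Z-h_\theta$ does not decrease the gap between any competitor and $i$. Hence $\Omega_i-h_\theta\subseteq\Omega_i'$, and
$$\Pr[Z\in\Omega_i']\ge\mathbb E\left[\mathbf 1_{\Omega_i}(Z)\exp\Big(\frac{\langle Z,h_\theta\rangle}{\sigma^2}-\frac{\|h_\theta\|_2^2}{2\sigma^2}\Big)\right].$$
By Lemma 1(b), outside a single event of probability at most $\delta_0$, the exponent is at least
$$-\frac{2\omega+2R\sqrt{2\ln(1/\delta_0)}}{\sigma}-\frac{2R^2}{\sigma^2}\ge-\frac{\varepsilon_0}2$$
for all $\theta$ at once. The sets $\Omega_i$ are disjoint, as are the sets $\Omega_i'$. Sum over the pairs whose cell lies in an event $E$, and average over $\gamma$. This gives
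$$\Pr\nolimits_{nF}[E]\le e^{\varepsilon_0/2}\Pr\nolimits_{nF+g}[E]+\delta_0.$$

*Adding $e$.* Now condition on $Z$. Every score changes by at most $2\eta$. Every output probability therefore changes by a factor of at most $e^{4\eta/b}=e^{\varepsilon_0/2}$. The two comparisons together prove the lemma. ∎

**Proof of Theorem 1.** Before round $j$, the set $\mathcal C$ lies within $\rho_{j-1}$ of $\theta_0$, and both are determined by earlier outputs. Lemma 2 applies with
$$g_s(\theta)=f(\theta_0,s)+\langle v_s(\theta_0),\theta-\theta_0\rangle,\qquad h^\pm_{s,\theta}=\pm v_s(\theta_0).$$
These vectors do not depend on $\theta$, so their width is zero. The last step is the Gaussian mechanism [1] with sensitivity $2G$, and is also $(\varepsilon_0,\delta_0)$-DP. Compose the $J+1$ steps. ∎

### A.4 Proof for utility

**Lemma 3.** The cell $A$ returned by Select satisfies
$$\mathbb E\min_AnF\le\min_{\mathcal C}nF+b\ln|\mathcal A|+\sigma\,w(\psi(\mathcal C)).$$

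*Proof.* Given $Z$, the mean of $q_A$ equals $-b\ln\sum_{A'}e^{-q_{A'}/b}$ plus $b$ times the entropy of $A$. It is therefore at most $\min_{A'}q_{A'}+b\ln|\mathcal A|$.

If $\theta^*$ minimizes $F$ on $\mathcal C$, then $\min_{A'}q_{A'}\le nF(\theta^*)+\langle Z,\psi(\theta^*)\rangle$, and the last term has mean zero. Finally, $\min_AnF\le q_A+\max_{\mathcal C}\langle-Z,\psi(\theta)\rangle$. Take expectations. ∎

**Proof of Theorem 2.** Let $T=J+1\le C\log(2n)$. Passing to the initial net increases $\min F$ by at most $(G+L)/n$.

For $1\le j\le J$ we have $\rho_j^{1+\nu}H(\rho_j)\le n\varepsilon\Phi$. Also $w(\mathcal C)\le\sqrt p$. By Lemma 3, round $j$ increases $\min_{\mathcal C}F$ in expectation by at most
$$\frac{8TL\rho_{j-1}^{1+\nu}H(\rho_j)}{n\varepsilon}+\frac{\sigma\sqrt p}n\le32TL\Phi+\frac{\sigma\sqrt p}n.$$

On the last cell, $F$ is within $L\rho_J^{1+\nu}$ of its linearization. The last step therefore costs at most $2L\rho_J^{1+\nu}+\sigma\sqrt p/n$. By the definition of $J$, either $\rho_J\le1/n$ or $H(\rho_{J+1})>n\varepsilon$. In both cases $\rho_J^{1+\nu}\le4\Phi$.

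Add these costs and use $\sigma\le CGT\sqrt{\log(2n/\delta)}/\varepsilon$. ∎

### A.5 Proof for high-dimensional inputs

**Proof of Theorem 4.** *Privacy.* We verify the hypotheses of Lemma 2 with the parameters (2). Fix $s$ and drop the subscript. Put
$$y=(V-V_0)x,\qquad v=\big((I-P)y,\ u-u_0\big),$$
$$g(\theta)=\phi(V_0x+Py,u_0)+\langle\nabla\phi(V_0x,u_0),v\rangle.$$
By (1), $\|Py\|_2\le\rho$ and $|v|\le\tau$. Taylor expansion at $(V_0x+Py,u_0)$ gives
$$|f-g|\le\tfrac L2\tau^2+L\rho\tau\le\eta.$$

Write $a=PVx$ and $\varphi(a)=\phi((I-P)V_0x+a,u_0)$. Then
$$g(\theta)=\varphi(a)+\langle\beta,\theta\rangle+\text{const}$$
for a fixed vector $\beta$ with $\|\beta\|_2\le G$. Smoothness gives
$$\pm\big(\varphi(a')-\varphi(a)\big)\ge\langle\pm\nabla\varphi(a)+La,\ a'-a\rangle-\tfrac L2\big(\|a'\|_2^2-\|a\|_2^2\big).$$
Since $\|a\|_2^2=\langle xx^\top,V^\top PV\rangle$, inequality (3) holds with
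$$h^\pm_\theta=\Big(\pm\beta+\big(P(\pm\nabla\varphi(a)+La)x^\top,\,0\big),\ -\tfrac L2xx^\top\Big).$$
This vector has norm at most $R$ and is a $2L$-Lipschitz function of $a$.

It remains to bound the width of the set of values of $a$. This set is a translate of the set of values of $Py$. Let $P_0=0,P_1,\dots,P_i=P$ be the projectors of the current outer round, and put $\tau_l=2^{-l}\rho$. The cells are nested, so $\|(I-P_l)y\|_2\le\tau_l$ on $\mathcal C$ for every $l\le i$. In the sum
$$Py=\sum_{l=1}^i(P_l-P_{l-1})y,$$
term $l$ has norm at most $3\tau_l$ and lies in a fixed subspace of dimension at most $20/\tau_l^2$. Its values therefore have width at most $3\sqrt{20}<14$.

By Lemma 1(c), the vectors $h^\pm_\theta$ have width at most $2L\cdot14\,i_*=\omega$. Lemma 2 and composition give privacy.

*Utility.* There are $O(\log^2 2p)$ calls, and we apply Lemma 3 to each. The matrix $V^\top PV$ is positive semidefinite with trace at most $1$, so
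$$w(\psi(\mathcal C))\le\sqrt{2p}+2\sqrt d\le4\sqrt p.$$
Also $\sigma=\tilde O((G+L)/\varepsilon)$. The remaining cost of a call is $8\eta\ln|\mathcal A|/\varepsilon_0$, and $\eta\ln|\mathcal A|$ is bounded as follows.

- In step (i), by $\tilde O(L\rho\tau\cdot W/\tau^2)=\tilde O(L2^{i_*}W)$.
- In step (ii), where $\tau=2^{-i_*}\rho$, by $CL2^{-i_*}(m+d)$.
- In the final call, by $2L4^{-J}p\ln(4n)\le2L\ln(4n)$.

The choice of $i_*$ gives $2^{i_*}W\le2W+2\sqrt{dW}$ and $2^{-i_*}d\le\sqrt{dW}$. Sum the costs, divide by $n$, and add $G/n$ for the initial net. ∎

**Proof of the upper bound in Corollary 1.** Draw $\Pi$ independently of the data. Apply Theorem 4 to the inputs $\operatorname{clip}(\Pi x_s)/2$ and the losses $\phi_s(4t,u)$, over the full product of unit balls. Its proof evaluates the loss only at $\|t\|_2\le2$, so it applies with constants $4G$ and $16L$. This privately optimizes over $\|V'\|_F\le2$ and $\|u\|_2\le1$, with excess risk
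$$\tilde O\big((G+L)(\sqrt q+W+\sqrt{d'W})/(n\varepsilon)\big).$$

Let $(V^*,u^*)$ minimize the original problem, and compare with $V'=\operatorname{clip}(V^*\Pi^\top)$. For an input $x$, put
$$t=V^*x,\qquad\hat t=V^*\Pi^\top\Pi x,\qquad\tilde t=V'\operatorname{clip}(\Pi x).$$
Then $\mathbb E\hat t=t$ and $\mathbb E\|\hat t-t\|_2^2\le2/d'$.

Both $\|\Pi x\|_2^2$ and $\|V^*\Pi^\top\|_F^2$ are nonnegative combinations of $\chi^2_{d'}/d'$ variables with total weight at most $1$. They have bounded fourth moments and exceed $4$ with probability $e^{-\Omega(d')}$. The vector $\tilde t$ is $\hat t$ times a factor in $[0,1]$, and this factor is $1$ unless one of the two exceeds $4$. Cauchy–Schwarz therefore gives $\mathbb E\|\tilde t-\hat t\|_2^2\le Ce^{-cd'}$. Hence
$$\mathbb E\phi_s(\tilde t,u^*)-\phi_s(t,u^*)\le G\|\mathbb E\tilde t-t\|_2+\tfrac L2\mathbb E\|\tilde t-t\|_2^2\le C(G+L)/d'.$$
Substituting the value of $d'$ proves the bound. ∎

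### A.6 Proof for lower bounds

Draw $\mu$ uniformly from $[-1,1]^q$. Given $\mu$, draw $z_1,\dots,z_k\in\{\pm1\}^q$ independently, with independent coordinates and mean $\mu$. Call $(z_i/\sqrt q)_{i\le k}$ a *block*, and let $Y$ be its sum. Then $\|Y\|_2\le k$ and $\mathbb E\|Y\|_2^2\ge k^2/3$, so $\mathbb E\|Y\|_2\ge k/3$.

**Lemma 4.** Let $c_0>0$, $1\le k\le c_0\sqrt q/\varepsilon$ and $\delta\le c_0/n$. If $v$ is an $(\varepsilon,\delta)$-DP function of the block with $\|v\|_2\le1$, then
$$\mathbb E\langle v,Y\rangle\le3c_0k\,\mathbb E\|v\|_2+6c_0k^2/n.$$

*Proof.* The posterior mean of $\mu$ is $\sum_iz_i/(k+2)$. Therefore
$$\mathbb E\langle v,Y\rangle=\frac{k+2}{2\sqrt q}\sum_i\mathbb EX_i,\qquad X_i=\langle v,z_i-\mu\rangle.$$
Let $X_i'=\langle v',z_i-\mu\rangle$, where $v'$ is computed with $z_i$ replaced by a conditionally independent copy. Then $\mathbb EX_i'=0$ and $\mathbb E|X_i'|\le\mathbb E\|v\|_2$. Both $X_i$ and $X_i'$ are bounded by $2\sqrt q$ in absolute value. Applying privacy to their positive and negative parts gives
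$$\mathbb EX_i\le\sinh(\varepsilon)\,\mathbb E|X_i'|+4\sqrt q\,\delta\le2\varepsilon\,\mathbb E\|v\|_2+4\sqrt q\,\delta.$$
Sum over $i$ and use $k+2\le3k$. ∎

In the constructions below, datasets are padded to size $n$ with zero losses.

**Proof of Theorem 3.** We prove the two terms separately. The final loss is the union of the two families.

*Linear term.* Take $q=p$, $c_0=1/108$ and $k=\lfloor c_0\sqrt p/\varepsilon\rfloor\in[1,n]$. Give each vector $y$ of a block the loss $-G\langle y,\theta\rangle$. The minimum of $F$ is $-G\|Y\|_2/n$, while Lemma 4 gives $\mathbb E\langle\hat\theta,Y\rangle\le k/12$. The expected excess risk is at least $Gk/(4n)$.

*Entropy term.* Fix $\rho\le1$ and write $\mathcal N(\rho)=\{a_1,\dots,a_N\}$. If $N<32$, the contribution of this scale to $L\Phi$ is dominated by the linear term, because $L\le G$. So assume $N\ge32$.

Put $r=\rho/(2e)$ and use the norm of Definition 2 to define
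$$\beta_j(\theta)=\big(1-(\|\theta-a_j\|')^2/r^2\big)_+^2.$$
These bumps have disjoint supports. With respect to $\|\cdot\|'$, the gradient of any sum of distinct bumps has dual norm at most $4/r$ and Lipschitz constant at most $(8+2\kappa)/r^2\le6\kappa/r^2$. Its Taylor remainder at distance $\Delta$ is therefore at most
$$\min\{8\Delta/r,\ 3\kappa\Delta^2/r^2\}\le4\kappa(\Delta/r)^{1+\nu}.$$
Set $\lambda=Lr^{1+\nu}/(4\kappa)$. For $s\subseteq[N]$, the loss $f(\theta,s)=-\lambda\sum_{j\in s}\beta_j(\theta)$ then satisfies Assumption 1. Its gradient has Euclidean norm at most $4\lambda/r\le G$.

Let $g=\lfloor1/\varepsilon\rfloor$ and $k=\min\{\lfloor\log_8(N/4)\rfloor,\lfloor n/g\rfloor\}\ge1$. Draw $s_1,\dots,s_k$ by including each index independently with probability $1/8$, and repeat each set $g$ times. With probability at least $1-e^{-4}>0.98$, the sets have a common index, and then $\min F=-\lambda kg/n$.

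The output lies in the support of at most one bump. Call its index $\hat j$, chosen arbitrarily if there is none. If the copies of $s_i$ are replaced by empty sets, $\hat j$ becomes independent of $s_i$. Group privacy thus gives
$$\Pr[\hat j\in s_i]\le e/8+eg\delta\le1/2.$$
The expected excess risk is therefore at least
$$0.48\,\frac{\lambda kg}{n}\ge\frac{cL}\kappa\,\rho^{1+\nu}\min\Big\{1,\frac{H(\rho)}{n\varepsilon}\Big\}.$$
Choose $\rho$ to attain at least half of the supremum defining $\Phi$. ∎

**Proof of the lower bound in Corollary 1.** Let $\Gamma(t)=\max_{\|y\|_2\le1}\big(\langle y,t\rangle-\|y\|_2^2/2\big)$ be the Huber function, and use $\phi_s(t)=\Gamma(t)-\langle y_s,t\rangle$. Put
$$c_0=\tfrac1{108},\qquad k=\lfloor c_0\sqrt m/\varepsilon\rfloor,\qquad r=\lfloor\tfrac12(n/k)^{2/3}\rfloor,\qquad g=\lfloor n/r\rfloor.$$
Then $1\le r\le d$ and $rk^2/g^2\le1$.

For each $j\le r$, take $g$ examples with input $e_j$. Label $k$ of them by an independent block in $\mathbb R^m$ with sum $Y_j$, and label the others $0$. Group $j$ has total loss $g\Gamma(t)-\langle Y_j,t\rangle$, which is minimized at $Y_j/g$. The matrix with these columns has Frobenius norm at most $1$.

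Let $t_j$ be the model's value at $e_j$, and let $kv_j$ be the projection of $g\nabla\Gamma(t_j)$ onto the ball of radius $k$. Since $\Gamma$ is $1$-smooth, the group's excess loss is at least
$$\frac{\|g\nabla\Gamma(t_j)-Y_j\|_2^2}{2g}\ge\frac{\|kv_j-Y_j\|_2^2}{2g}\ge\frac{\|Y_j\|_2^2-2k\langle v_j,Y_j\rangle}{2g}.$$
By Lemma 4, its expectation is at least $k^2/(12g)$. The total excess risk is at least $rk^2/(12gn)\ge c(k/n)^{2/3}$. ∎

### A.7 Proof for deep networks

In this section, constants may depend on $h$, $M$ and $D$. Use the norm $\|\theta\|=\max_l\|U_l\|_{\rm op}$, and put $M'=M+D$.

*Smoothness.* Move along a line on which the velocity of $t_1$ has Euclidean norm at most $1$ and the velocity of each $U_l$, $l\ge2$, has spectral norm at most $1$. Dots denote derivatives along this line. Since $\|a\odot a\|_2\le\|a\|_2^2$, we have
$$\|t_l\|_2\le M'M\|t_{l-1}\|_2,\qquad\|\dot t_l\|_2\le M\|t_{l-1}\|_2+M'M\|\dot t_{l-1}\|_2,$$
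$$\|\ddot t_l\|_2\le2M\|\dot t_{l-1}\|_2+M'M\big(\|\dot t_{l-1}\|_2^2+\|\ddot t_{l-1}\|_2\big).$$
Start from $\|t_1\|_2\le M+8D$ and $\ddot t_1=0$. By induction, the first two directional derivatives of $f$ are bounded independently of $m$ and $d$. Polarization bounds the Hessian as a bilinear form.

After rescaling by $D$, a smooth network therefore satisfies Assumption 2 with $V=U_1$, $u=(U_2,\dots,U_h)$ and $G,L=O(1)$. Without smoothness, the first two recursions give Assumption 1 with $\nu=0$.

*Parts (a) and (b).* Lemma 1(a,d) gives $\mathcal E=O(m)$, so $W=O(m)$. Also $p\ge md+m^2$ and $q\le hm^2$. Apply Theorem 4 and Corollary 1.

*Part (c).* Lemma 1 gives $H(\rho)\le\min\{O(m/\rho^2),\ 1+p\ln(3/\rho)\}$. Hence
$$\Phi\le\sup_\rho\rho\sqrt{H(\rho)/(n\varepsilon)}=O\big(\sqrt{m/(n\varepsilon)}\big).$$
Splitting at $\rho=\sqrt{m/p}$ also gives $\sup_\rho\rho H(\rho)=\tilde O(\sqrt{mp})=\tilde O(p^{3/4})$. Apply Theorem 2.

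To see that this is optimal among spectrally Lipschitz losses, fix $1\le r\le m$. The Frobenius unit ball of $\mathbb R^{m\times r}$ contains $2^{mr}$ points that are more than $1/2$ apart. They are more than $1/(2\sqrt r)$ apart in spectral norm. For $n\varepsilon\ge\sqrt p$, take $r=\min\{m,\lfloor n\varepsilon/m\rfloor\}$. This gives $\Phi\ge c\min\{\sqrt{m/(n\varepsilon)},\ m^{3/2}/(n\varepsilon)\}$, and Theorem 3 applies.

*Part (d).* Let $\alpha\in(0,1)$ be the result of applying tanh $h-1$ times to $1$. Put $c_0=\alpha/(54\cdot2^h)$ and $k=\lfloor c_0\sqrt m/\varepsilon\rfloor$. Choose $c_h=c_0$ and $C_h=c_0^{-2}$, so that $k\ge1$ and $mk\le n$. For each $j\le m$, take $k$ examples with input $e_j$, labelled by an independent block with sum $Y_j$.

Let $\Delta_l$ be the matrix whose $j$th column is the change in $t_l$ on input $e_j$ when the parameters move from $0$ to $\theta$. At $\theta=0$, the matrix of inputs to each layer is a multiple of the identity, with spectral norm at most $1$. So $\|\Delta_1\|_F\le1$ and $\|\Delta_l\|_F\le1+2\|\Delta_{l-1}\|_F$, which gives $\|\Delta_h\|_F\le2^h$. Moreover,
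$$n\big(F(0)-F(\theta)\big)=\sum_j\langle\Delta_he_j,Y_j\rangle.$$

For a private output, apply Lemma 4 to each $v_j=2^{-h}\Delta_he_j$ and use $\sum_j\|v_j\|_2\le\sqrt m$. The expectation of the right side is at most
$$2^h\big(3c_0k\sqrt m+6c_0k\big)\le\alpha k\sqrt m/6.$$
Optimizing $U_h$ alone attains $\alpha(\sum_j\|Y_j\|_2^2)^{1/2}$, whose expectation is at least $\alpha k\sqrt m/3$. The expected excess risk is therefore at least $\alpha k\sqrt m/(6n)$. Since $p=hm^2$, this is $\Omega(\sqrt p/(n\varepsilon))$. ∎
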